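# On the price of satisfying the cheap constraints in feasibility problems without slack variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Feasibility problems with cheap and expensive constraints are studied in the case in which an evaluation reveals only the expensive constraints that are violated. It is assumed that the derivatives of orders $1,\dots,p$ ($p\ge2$) of the $i$th expensive constraint are bounded by a known constant $L_i$, and that the $p$th derivative is Hölder continuous with exponent $\beta\in(0,1]$ and constant $L_i$. The sum $\sum L_i^2$ and the initial violation are bounded. The cheap constraints satisfy a constraint qualification and define a compact, possibly nonconvex, set. The numbers of variables and constraints are arbitrary. The goal is a point that is feasible with a fixed small precision $\varepsilon$ or stationary for the norm of the violation with tolerance $\gamma$.

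Let $\nu=p+\beta$. It is shown that, up to logarithmic factors, the optimal randomized evaluation complexity is $\gamma^{-\max\{\frac{\nu}{\nu-1},\frac32\}}$ if evaluations are allowed anywhere, and $\gamma^{-\max\{\frac{\nu}{\nu-1},\frac{3\nu-1}{2\nu-1}\}}$ if the evaluation points must satisfy the cheap constraints. Thus, the exponent $\nu/(\nu-1)$, obtained by Birgin, Bueno, and Martínez with slack variables, survives exactly when $\nu\le3$ in the first case and when $\nu\le(3+\sqrt5)/2$ in the second. Above the latter threshold, staying in the cheap set costs a power of $1/\gamma$, even though this set is completely known.

**Key words:** Complexity, feasibility problem, lower bounds, slack variables, high order methods.

**Mathematics Subject Classification (2010):** 90C30, 65K05, 90C60, 68Q25.

## 1 Introduction

Systems with very many inequalities, few of which are violated at any given point, are frequent in applications. The molecular packing problems of Packmol [9], with one inequality for each pair of atoms in different molecules, are an example. The sum of squared violations $\Phi$ is attractive in this situation because satisfied constraints contribute neither to its value nor to its derivatives.

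Birgin, Bueno, and Martínez [1] divide the constraints into cheap and expensive ones. Building on [4, 8], they minimize regularized $p$th-order models of $\Phi$ subject to the cheap constraints. With $\beta$-Hölder $p$th derivatives and $\nu=p+\beta$, their bound is proportional to $\gamma^{-\nu/(\nu-1)}$. As they point out [1, §3], inequalities make the Hessian of $\Phi$ discontinuous. This leaves only the case $p=1$, with exponent 2, unless slack variables are introduced. But slack variables require the derivatives of all the constraints, including the satisfied ones. Moreover, the method of [1] never evaluates a point that violates the cheap constraints. It is natural to ask whether the slack variables can be removed, and whether the restriction to the cheap set then has a cost.

For smooth unconstrained minimization with $\beta=1$, the exponent $\nu/(\nu-1)$ was proved optimal in [2]. Sharp bounds with inexpensive constraints appear in [3]. Lower bounds under gradient domination were given in [13] and, for Gauss–Newton methods, in [12]. In [6], it was shown that deterministic methods need $\Omega(\gamma^{-2})$ projections onto an unknown convex set, however smooth the objective function is. None of these results locates the complexity of our problem between the exponents $\nu/(\nu-1)$ and 2.

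In this work, both questions are answered for all $p\ge2$ and $\beta\in(0,1]$. We assume square-summable derivative bounds and a constraint qualification (Assumptions B1 and B2), with no limit on the dimension or on the number of constraints. For fixed small $\varepsilon$, the exponents of $1/\gamma$ are as follows.

| Information | Exponent | $\nu=3$ | $\nu=4$ | $\nu\to\infty$ |
|---|---|---|---|---|
| All constraints (bound of [1]) | $\frac{\nu}{\nu-1}$ | $3/2$ | $4/3$ | $1$ |
| Violated constraints, anywhere | $\max\{\frac{\nu}{\nu-1},\frac32\}$ | $3/2$ | $3/2$ | $3/2$ |
| Violated constraints, in the cheap set | $\max\{\frac{\nu}{\nu-1},\frac{3\nu-1}{2\nu-1}\}$ | $8/5$ | $11/7$ | $3/2$ |

For the last two rows, we prove upper and lower bounds that agree up to logarithmic factors. The lower bounds hold for randomized methods and for solvable problems that satisfy the gradient-domination assumption of [1]. They use nonconvex cheap sets of very large dimension.

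Section 2 describes the evaluation model and the algorithm. Upper bounds are proved in Section 3 and lower bounds in Section 4. Section 5 contains final remarks.

**Notation.** $\|\cdot\|$ is the Euclidean norm or the norm that it induces on multilinear forms, and $v_+$ is the componentwise positive part of $v$. We fix $p\ge2$, $\beta\in(0,1]$, and $\nu=p+\beta$. The letters $c$ and $C$ stand for positive constants that depend only on $p$ and $\beta$ and may change from line to line.

## 2 Proposed algorithm

We seek $x\in\mathbb R^n$ such that $g(x)\le0$ and $x\in\mathcal C$, where
$$\mathcal C=\{x:\underline h(x)=0,\ \underline g(x)\le0\}$$
is compact and $\underline h,\underline g$ are continuously differentiable. A point $x^0\in\mathcal C$ is given. Expensive equalities are written as pairs of inequalities, which does not change
$$\Phi(x)=\tfrac12\|g(x)_+\|^2 .$$
For $x\in\mathcal C$ and a differentiable function $F$, let
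$$\chi_F(x)=\min\left\{\|\nabla F(x)+\underline h'(x)^T\lambda+\underline g'(x)^T\mu\| : \min\{\mu,-\underline g(x)\}=0\right\}.$$
Given $\varepsilon,\gamma\in(0,\frac12)$, a point $x\in\mathcal C$ is an *$(\varepsilon,\gamma)$-solution* if
$$\Phi(x)\le\varepsilon\quad\text{or}\quad\chi_\Phi(x)\le\gamma\sqrt{\Phi(x)}.$$
Up to a constant factor in $\gamma$, this is the stopping criterion of [1].

**Assumption B1** *Each $g_i$ is $p$ times differentiable. There are $L_i>0$, with $\sum_iL_i^2\le1$, such that, for all $x,y\in\mathbb R^n$,*
$$\|D^jg_i(x)\|\le L_i\quad(1\le j\le p),\qquad\|D^pg_i(x)-D^pg_i(y)\|\le L_i\|x-y\|^\beta .$$
*Moreover, $\|g(x^0)_+\|\le1$.*

**Assumption B2** *Every local minimizer $x$ on $\mathcal C$ of a continuously differentiable function $F$ satisfies $\chi_F(x)=0$.*

The two bounds equal to one are obtained by scaling $g$. For example, the scale factor is independent of the number of constraints when $\Phi$ is the mean squared violation of uniformly smooth constraints and its initial value is bounded.

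A *method* knows $\underline h,\underline g,x^0,p,\beta,\varepsilon,\gamma$, and the $L_i$, and it may be randomized. Only evaluations are counted. An *evaluation* at $x$ returns the indices, values, and first $p$ derivatives of the constraints with $g_i(x)>0$. In the lower bounds, we even allow it to return the germs at $x$ of all the functions $(g_i)_+$. These determine every derivative of $\Phi$ that exists at $x$. A method is *$\mathcal C$-feasible* if it evaluates only points of $\mathcal C$.

The outer algorithm is the halving scheme of [1].

**Algorithm 2.1.** Evaluate at $x^0$ and set $k\leftarrow0$.

**Step 1.** If $x^k$ is an $(\varepsilon,\gamma)$-solution, stop.

**Step 2.** Compute $x^{k+1}$ by Algorithm 2.2, set $k\leftarrow k+1$, and go to Step 1.

The inner algorithm keeps lower models of the constraints seen earlier, as cutting-plane methods do. Variant F is deterministic and $\mathcal C$-feasible. Variant P also probes random points, which may lie outside $\mathcal C$. In Variant P we assume $p=2$. If $p>2$, we run it with $(p,\beta)=(2,1)$, for which Assumption B1 also holds. Define
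$$\omega(\rho)=2\rho^{2-1/\nu}\ \text{ (Variant F)},\qquad\omega(\rho)=523\,\rho^{\nu-1}\log_2(4/\rho)\ \text{ (Variant P)}.$$

**Algorithm 2.2.** Let $\phi=\|g(x^k)_+\|$ and $\eta=\gamma\phi/2$. Let $\rho$ be the largest number in $(0,\phi]$ such that
$$\rho^{\nu-1}\le\gamma/256\quad\text{and}\quad\omega(\rho)\le\eta/200. \tag{1}$$
Set $J=\lceil\log_2(2/\rho)\rceil$, $x_1=x^k$, and $t\leftarrow1$.

**Step 1** (Variant P only). For each $\alpha\in\{1,\frac12,\dots,2^{1-J}\}$, let $n_\alpha=\lfloor\alpha\rho^{2-\nu}/512\rfloor$ and repeat the following $8J$ times. With independent uniform signs, draw
$$z=8\sum_{\max\{1,t-n_\alpha\}\le t'<t}\pm s_{t'},$$
and evaluate at $x_t+z$ if $\|z\|^2\le\alpha\rho^{4-\nu}$.

**Step 2.** For each $i$, let $w$ be a point closest to $x_t$ among the evaluated points at which $g_i>0$. Set $d_{i,t}=\rho+\|w-x_t\|$, or $d_{i,t}=\infty$ if there is no such point. If $d_{i,t}\le1$, let $\hat g_i$ be the $p$th Taylor polynomial of $g_i$ at $w$, minus $L_id_{i,t}^\nu$. Otherwise, let $\hat g_i=0$. Define $M_t=\frac12\|\hat g_+\|^2$ and
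$$\bar M_t(x)=M_t(x)+\frac{\eta}{2\rho}\|x-x_t\|^2+\frac2{\rho^2}\Big(\|x-x_t\|-\frac\rho2\Big)_+^2 .$$

**Step 3.** Find $y_t\in\mathcal C$ with $\bar M_t(y_t)\le\bar M_t(x_t)$ and $\chi_{\bar M_t}(y_t)\le\eta/4$. Set $s_t=y_t-x_t$ and evaluate at $y_t$.

**Step 4.** If $\Phi(y_t)\le\frac12\Phi(x^k)$ or $\chi_\Phi(y_t)\le\eta$, return $y_t$. Otherwise, let $x_{t+1}$ be whichever of $x_t$ and $y_t$ has the smaller value of $\Phi$, set $t\leftarrow t+1$, and go to Step 1.

Step 3 is well defined by Assumption B2 and compactness. If the returned point does not halve $\Phi$, then $\eta\le\gamma\sqrt{\Phi(y_t)}$, so it is an $(\varepsilon,\gamma)$-solution. Every probe lies within distance $\sqrt\rho\le\gamma^{1/4}$ of $\mathcal C$.

## 3 Complexity results

Assumptions B1 and B2 are in force in this section. By Taylor's theorem, if $d=d_{i,t}\le1$ and $\|x-x_t\|\le\rho$, then
$$0\le g_i(x)-\hat g_i(x)\le2L_id^\nu,\qquad\|\nabla g_i(x)-\nabla\hat g_i(x)\|\le L_id^{\nu-1}. \tag{2}$$
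In particular, $M_t(x_t)\le\Phi(x_t)\le\frac12$. The last term of $\bar M_t$ therefore forces $\|s_t\|\le\rho$.

We say that constraint $i$ *enters* at iteration $t$ if $g_i(x_t)\le0<g_i(y_t)$. The *cost* of this entry is $L_i\min\{g_i(y_t),L_id_{i,t}^\nu\}$. Let $E_t$ be the total cost of the entries at iteration $t$.

**Lemma 3.1** *If $E_t\le\eta/100$, then either Algorithm 2.2 stops at iteration $t$ or $\Phi(x_{t+1})\le\Phi(x_t)-\eta\rho/16$.*

*Proof:* Let $u_i=g_i(y_t)_+$ and $\hat u_i=\hat g_i(y_t)_+$, so that $0\le\hat u_i\le u_i$. At $y_t$, constraint $i$ contributes at most $u_i(u_i-\hat u_i)$ to $\Phi-M_t$. It contributes at most $L_i(u_i-\hat u_i)+\hat u_i\|\nabla g_i-\nabla\hat g_i\|$ to $\|\nabla\Phi-\nabla M_t\|$.

If $g_i(x_t)>0$, then $d_{i,t}=\rho$. Also, $\sum L_iu_i\le\|u\|\le\phi+\rho\le2\phi$. By (2), these constraints contribute at most $4\phi\rho^\nu$ and $4\phi\rho^{\nu-1}$ in total. By (1), $4\phi\rho^{\nu-1}\le\eta/32$.

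If $i$ enters, put $d=d_{i,t}$ and $e=\min\{u_i,L_id^\nu\}$. Then $u_i\le L_i\rho\le L_id$ and $u_i-\hat u_i\le2e$. Moreover, $\hat u_id^{\nu-1}\le e$ if $d\le1$, while $\hat u_i=0$ otherwise. The two contributions are thus at most $2\rho L_ie$ and $3L_ie$.

The other constraints contribute nothing. Hence, at $y_t$,
$$\Phi-M_t\le\rho\Big(\frac\eta{32}+2E_t\Big)\le\frac{\eta\rho}{16},\qquad\|\nabla\Phi-\nabla M_t\|\le\frac\eta{32}+3E_t\le\frac\eta4 .$$
If $\|s_t\|\le\rho/2$, then $\chi_\Phi(y_t)\le\eta/4+\eta/2+\eta/4$ and the algorithm stops. Otherwise, $M_t(y_t)\le\Phi(x_t)-\eta\rho/8$, which gives the decrease. □

The next lemma shows that entries are inexpensive on average.

**Lemma 3.2** *Let $N$ be the number of iterations in a call to Algorithm 2.2, truncated at any fixed integer. Then $\mathbb E\sum_{t\le N}E_t\le2\rho+\omega(\rho)\,\mathbb EN$.*

*Proof:* If $t'<t$ are consecutive entries of constraint $i$, then $g_i(y_{t'})>0$. Therefore,
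$$d_{i,t}\le\rho+\|y_{t'}-x_t\|\le2(t-t')\rho. \tag{3}$$
We bound the total cost of constraint $i$ in units of $L_i^2$. This suffices because $\sum L_i^2\le1$.

In Variant F, the first entry costs at most $\rho$. By (3), each later entry costs at most
$$\min\{\rho,d_{i,t}^\nu\}\le\rho^{1-1/\nu}d_{i,t}\le2(t-t')\rho^{2-1/\nu}.$$
Adding these bounds proves the claim.

In Variant P, say that an entry has *level* $\alpha$ if
$$\tfrac12\alpha L_i\rho<g_i(y_t)-g_i(x_t)\le\alpha L_i\rho .$$
Such an entry costs at most $\alpha\rho$. Entries below the last level cost at most $N\rho^2$ in total.

Call an entry *repeated* if constraint $i$ had an entry of the same level in the preceding $n_\alpha$ iterations. Non-repeated entries of level $\alpha$ are at least $n_\alpha+1\ge\alpha\rho^{2-\nu}/512$ iterations apart. Over all levels, they cost at most $2\rho+512JN\rho^{\nu-1}$.

Call $(i,\alpha)$ *exposed* at iteration $t$ if $g_i(x_t)\ge-\alpha L_i\rho$ and $i$ had an entry of level $\alpha$ at some $t'\in[t-n_\alpha,t)$. This event is decided before the probes of iteration $t$, and it holds at every repeated entry.

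Suppose that $(i,\alpha)$ is exposed. The segment $[x_{t'},y_{t'}]$ is within distance $2n_\alpha\rho\le\alpha/256$ of $x_t$. Since $\|D^2g_i\|\le L_i$, we get $\nabla g_i(x_t)^Ts_{t'}\ge\alpha L_i\rho/4$. By symmetry of the signs, $\nabla g_i(x_t)^Tz\ge2\alpha L_i\rho$ with probability at least $1/4$. Also, $\mathbb E\|z\|^2\le\alpha\rho^{4-\nu}/8$, so $z$ is discarded with probability at most $1/8$. Thus, with probability at least $1/8$, the probe is evaluated, $\|z\|^2\le\alpha\rho$, and
$$g_i(x_t+z)\ge\alpha L_i\rho\,(-1+2-\tfrac12)>0 .$$

All $8J$ probes fail with conditional probability at most $e^{-J}\le\rho$. Repeated entries that follow such a failure have expected total cost at most $2\rho^2\,\mathbb EN$. For the other repeated entries, $d_{i,t}\le2\rho^{2-\nu/2}$. Since $\nu\le3$, we have $(4-\nu)(\nu-1)/2\ge\nu-2$, so $d_{i,t}^{\nu-1}\le4\rho^{\nu-2}$. By (3), these entries cost at most $8N\rho^{\nu-1}$. Adding the four bounds and using $\rho^2\le\rho^{\nu-1}$ completes the proof. □

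**Theorem 3.1** *Suppose that Assumptions B1 and B2 hold. With Variant F, Algorithm 2.1 finds an $(\varepsilon,\gamma)$-solution using at most*
$$C\left(\gamma^{-\max\{\frac\nu{\nu-1},\frac{3\nu-1}{2\nu-1}\}}+\gamma^{-1}|\log\varepsilon|\right)$$
*evaluations, all of them in $\mathcal C$. With Variant P, the expected number of evaluations is at most*
$$C\,\gamma^{-\max\{\frac\nu{\nu-1},\frac32\}}\,|\log(\gamma\varepsilon)|^3 .$$

*Proof:* Before a call stops, $\Phi$ decreases by less than $\phi^2/4$. By Lemma 3.1,
$$N\le1+\frac{8\phi}{\gamma\rho}+\frac{100}\eta\sum_{t\le N}E_t .$$
Lemma 3.2, (1), and $\rho\le\phi$ give $\mathbb EN\le820\,\phi/(\gamma\rho)$. The truncation is removed by monotone convergence.

In Variant F, (1) yields
$$\frac{\phi}{\gamma\rho}\le C\left(\gamma^{-1}+\phi\,\gamma^{-\frac\nu{\nu-1}}+\phi^{\frac{\nu-1}{2\nu-1}}\gamma^{-\frac{3\nu-1}{2\nu-1}}\right).$$
In Variant P, let $\Lambda=|\log(\gamma\varepsilon)|$. Since $\phi^2>2\varepsilon$, we have $\rho\ge c\min\{\phi,(\gamma\phi/\Lambda)^{1/(\nu-1)}\}$. Hence an iteration uses at most $C\Lambda^2$ evaluations, and
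$$\frac{\phi}{\gamma\rho}\le C\left(\gamma^{-1}+\Lambda\,\phi^{\frac{\nu-2}{\nu-1}}\gamma^{-\frac\nu{\nu-1}}\right).$$
There are at most $C|\log\varepsilon|$ calls, and $\phi\le2^{-k/2}$ in call $k$. Summing over the calls proves both bounds. □

## 4 Worst-case examples

The examples also satisfy the following condition, which is Assumption A3 of [1].

**Assumption B3** *There is $\kappa>0$ such that $\chi_\Phi(x)\ge\kappa\sqrt{\Phi(x)}$ for all $x\in\mathcal C$.*

**Theorem 4.1** *There are $c,\varepsilon_0,\gamma_0>0$, depending only on $p$ and $\beta$, with the following property. Let $\varepsilon\le\varepsilon_0$ and $\gamma\le\gamma_0$, and consider one of these cases:*

*(a) an arbitrary method and $N=c\,\gamma^{-\nu/(\nu-1)}$;*

*(b) an arbitrary method and $N=c\,\gamma^{-3/2}|\log\gamma|^{-3/4}$;*

*(c) a $\mathcal C$-feasible method and $N=c\,\gamma^{-(3\nu-1)/(2\nu-1)}|\log\gamma|^{-8}$.*

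*Then there is a problem on which the method returns an $(\varepsilon,\gamma)$-solution within $N$ evaluations with probability at most $1/4$. The problem has a feasible point, its cheap constraints are linear or quadratic, and it satisfies Assumptions B1, B2, and B3 with $\kappa>\gamma$.*

Together with Theorem 3.1 and Markov's inequality, this gives the result announced in the introduction.

**Corollary 4.1** *Fix $\varepsilon\le\varepsilon_0$. Consider the least number of evaluations that suffices to find an $(\varepsilon,\gamma)$-solution, with probability at least $1/2$, on every problem satisfying Assumptions B1 and B2. Up to powers of $|\log\gamma|$, this number is $\gamma^{-\max\{\frac\nu{\nu-1},\frac32\}}$ for arbitrary methods and $\gamma^{-\max\{\frac\nu{\nu-1},\frac{3\nu-1}{2\nu-1}\}}$ for $\mathcal C$-feasible methods.*

The rest of this section proves Theorem 4.1.

### 4.1 Common ingredients

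In each case we construct a random problem whose cheap constraints are not random. It suffices to bound the probability of success of each deterministic method. It also suffices to verify Assumption B1 with $C$ in place of the two bounds equal to one. Indeed, multiplying $g$ by a constant changes $\kappa$ and $\varepsilon_0$ only by constant factors. Since $\kappa>\gamma$, every $(\varepsilon,\gamma)$-solution has $\Phi\le\varepsilon$.

Fix a smooth nondecreasing function $\varphi$ that equals 0 on $(-\infty,\frac12]$ and 1 on $[1,\infty)$. Define
$$\bar\varphi(s)=\int_0^s\varphi,\qquad\psi(s)=\varphi(3-|s|),\qquad\sigma(s)=s\,\psi(s).$$
Thus, $\psi=1$ on $[-2,2]$ and $\psi=0$ outside $(-3,3)$.

Assumption B1 will follow from the chain and product rules and two elementary facts. First, for $j\ge2$, a sum of functions of disjoint groups of variables has $\|D^j\|$ bounded by the largest such norm among its terms. Second, if $\|D^pF\|\le Cr^\beta$ and $\|D^{p+1}F\|\le Cr^{\beta-1}$, then $D^pF$ is $\beta$-Hölder with constant $2C$.

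The cheap sets are embedded graphs. Let $\Gamma$ be a finite simple graph without triangles, with one variable $\xi_a$ for each vertex. Let $\Pi$ be a polynomial map of degree at most two, and let $\rho>0$. Define $\mathcal C$ as the set of points $x=(\rho\xi,\Pi(\xi))$ such that
$$\xi\ge0,\qquad\sum_a\xi_a=1,\qquad\xi_a\xi_b=0\ \text{ for distinct nonadjacent }a,b. \tag{4}$$
Each edge gives an arc, parametrized by $[0,1]$ so that $\xi$ is affine. Primes denote derivatives along arcs.

**Lemma 4.1** *These constraints satisfy Assumption B2. They satisfy Assumption B3 if $\Phi$ is monotone on each arc, $|\Phi'|\ge\kappa\sqrt\Phi\,\|x'\|$ on each arc, and an arc descends from every vertex at which $\Phi>0$.*

*Proof:* At a vertex $a$, the linearization of (4) says that the increments sum to zero, are nonnegative at the neighbors of $a$, and vanish at the other vertices different from $a$. Inside an edge $ab$, all increments except those of $\xi_a$ and $\xi_b$ vanish, since no vertex is adjacent to both. Hence the linearized cone is generated by the tangents $d$ of the arcs that leave $x$.

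By Farkas' lemma, the multiplier terms in $\chi_F$ form the polar of this cone. This proves Assumption B2. It also gives $\chi_\Phi(x)\ge-\nabla\Phi(x)^Td/\|d\|$ for each such $d$, which proves the second claim. □

### 4.2 Arbitrary methods

Draw a uniform word of length $K$ over an alphabet with $B$ letters. Its prefixes $v_0,\dots,v_K$ are called *true*, and all other words are *false*. Each word $v$ of length at most $K$ has its own block of variables $x_{[v]}$. The next lemma is a discrete version of the hidden-direction argument of [2, 11].

**Lemma 4.2** *Let $R\ge1$ and $\delta>0$ be independent of $B$, and let $\mathcal C$ lie in the ball $\|x\|\le R$. Suppose that, for each $k\ge1$, on the set*
$$\{x:\|x_{[v_j]}\|<\delta\text{ for }k\le j\le K\},$$
*the function $g_+$ coincides with a function determined by $v_k$. Replace $g$ by $\psi(\|x\|^2/R^2)g$, and take $B\ge16KR^2/\delta^2$. Then, for $k\le K$, a method that makes fewer than $k$ evaluations returns a point of $\mathcal C$ with $\|x_{[v_k]}\|\ge\delta$ with probability at most $1/4$.*

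*Proof:* Count the output as one more evaluation. Consider an auxiliary run in which evaluation $t$ is answered using the function determined by $v_t$, multiplied by the cutoff. Its $t$th point is determined by $v_{t-1}$.

Outside the ball of radius $2R$, all germs vanish. Inside it, at most $4R^2/\delta^2$ blocks have norm at least $\delta$. Given $v_{t-1}$, each word of length at least $t$ is true with probability at most $1/B$. Thus, with probability at least $3/4$, for every $t\le K$ the $t$th point either lies outside the ball or has $\|x_{[v_j]}\|<\delta$ for all $j\ge t$. On this event, the actual and auxiliary runs coincide. □

The cutoff changes nothing near $\mathcal C$. It preserves Assumption B1 up to constants if $|g_i(0)|\le CL_i$, which holds in both examples below.

In these examples, $\Gamma$ is a tree of words and $x^0$ is its root. A point on the edge that leads to $v$ has a depth $\tau\in[|v|-1,|v|]$. At this point, variables indexed by words that are not prefixes of $v$ are zero.

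**Example 1** (proof of Theorem 4.1(a)). This is a constrained Hölder version of the chain in [2]. Let $r>0$ be small, $\rho=r$, and $K=\lfloor r^{-\nu}\rfloor$. Embed the tree by
$$x_0=r^\nu(K+\tau),\qquad y_{v'}=r\min\{1,\tau-|v'|+1\}\ \text{ for prefixes }v'\text{ of }v .$$
The only expensive constraint is
$$g_0=x_0-2r^\nu\sum_{j=1}^K\varphi(y_{v_{j-1}}/r)\,\sigma(y_{v_j}/r).$$
Its gradient has norm at most $1+Cr^{\nu-1}\sqrt K\le C$. Separating even and odd terms gives $\|D^jg_0\|\le Cr^{\nu-j}$ for $2\le j\le p+1$. Thus, Assumption B1 holds.

On the true branch, $g_0=r^\nu(K-\tau)$. On every other edge, $g_0'=r^\nu$. Since $\|x'\|\le2r$, Lemma 4.1 applies with $\kappa=cr^{\nu-1}$.

Lemma 4.2 applies with $x_{[v]}=y_v$ and $\delta=r/2$. For $k=\lfloor K/2\rfloor$, every point of $\mathcal C$ with $y_{v_k}<\delta$ has $g_0\ge1/4$. Hence a method with fewer than $k$ evaluations succeeds with probability at most $1/4$. Choosing $r$ so that $\kappa=2\gamma$ proves (a). □

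**Example 2** (proof of Theorem 4.1(b)). Here the coordinate of a letter grows like the square root of its age. A wrong letter then causes a squared violation that grows linearly, while all the coordinates together move slowly.

Let $Q$ be a large integer, $\rho=1/Q$, and $K=Q^3$. Prolong each leaf of the tree by a path of $K$ edges, obtained by appending a fixed letter. This defines $v_j$ for $j\le2K$. Let $a$ vanish on $(-\infty,0]$ and be affine between consecutive integers, with $a(1)=1$ and $a(j)=9\sqrt{j-1}$ for $j\ge2$. For prefixes $v'$ of $v$, set
$$x_0=\frac\tau Q,\qquad y_{v'}=\frac{a(\tau-|v'|+1)}Q,\qquad z_{v'}=\min\Big\{3,\frac{(\tau-|v'|)_+}Q\Big\}.$$
The variable $y_{v'}$ exists for $|v'|\le K$. The variable $z_{v'}$ exists when $|v'|$ is a positive multiple of $Q$. At most three $z$-coordinates move on an edge, and the $j$th slope of $a$ is at most $C/\sqrt j$. Therefore,
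$$\|x'\|\le CQ^{-1}\sqrt{\log Q}. \tag{5}$$

Let $\Psi(s)=\bar\varphi(s)-\bar\varphi(s-2)$. This function is nondecreasing, vanishes for $s\le\frac12$, has slope one on $[1,2]$, and is constant for $s\ge3$. With a constant $H$ to be chosen, define
$$g_0=2-\frac{x_0}{Q^2}+\frac H{Q^2}\sum_{k=1}^{2Q^2}\big[\Psi(x_0-k)-\Psi(z_{v_{kQ}})\big]$$
and, for $i=1,\dots,6Q$,
$$g_i=Q^{-1/2}\Bigg[\sum_{\substack{1\le j\le K\\ j\equiv i\ (\mathrm{mod}\ 6Q)}}\psi\Big(x_0-\frac jQ\Big)\,\sigma(y_{v_{j-1}}-9y_{v_j})-\frac1{2Q}\Bigg].$$
The terms in the last sum have disjoint supports. Hence Assumption B1 holds with $L_0=C$ and $L_i=CQ^{-1/2}$.

On $\mathcal C$, the argument of $\sigma$ is $O(Q^{-1/2})$ whenever its factor $\psi$ is nonzero. For large $Q$, it follows that
$$\Phi=\frac12g_0^2+\frac1{2Q^3}\sum_{j=1}^K(b_j)_+^2,\qquad b_j=\psi\Big(\frac{\tau-j}Q\Big)Q(y_{v_{j-1}}-9y_{v_j})-\frac12 .$$

On the true branch, $g_0=2-\tau/Q^3$. The function $a(s+1)-9a(s)$ equals $1-|s|$ on $[-1,1]$ and is nonpositive elsewhere. Thus, $(b_j)_+=(\frac12-|\tau-j+1|)_+$. These functions are positive on disjoint intervals and vanish for $\tau\ge K$, while $g_0\ge1$ for $\tau\le K$. Consequently, $Q^3\Phi'\le-g_0/2$ and $\sqrt\Phi\le g_0$. The end of the branch is feasible.

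Now consider a branch whose first wrong letter is the $j$th, at depths $\tau\ge j-1$. Among the functions $b_1,\dots,b_K$, only $b_j$ can be positive, and
$$b_j=\psi\Big(\frac{\tau-j}Q\Big)a(\tau-j+2)-\frac12,\qquad g_0=2-\frac\tau{Q^3}+\frac H{Q^2}\sum_{k:\,kQ\ge j}\Psi(x_0-k).$$

For $\tau\le j+2Q$, the factor $\psi$ is one, so $b_jb_j'\ge aa'/2\ge4$. For large $Q$, we also have $\frac12\le g_0\le3$ and $Q^3g_0'\ge-1$. Thus, $Q^3\Phi'\ge1$.

For $\tau\ge j+2Q$, the term $k=\lceil x_0\rceil-2$ gives $Q^3g_0'\ge H-1$, so $g_0$ stays above $\frac12$. In this range, $|b_j|\le C\sqrt Q$ and $|b_j'|\le C/\sqrt Q$. Hence $|b_jb_j'|\le C_1$, with $C_1$ independent of $H$. Taking $H=2C_1+3$ again gives $Q^3\Phi'\ge1$.

Since $\Phi\le C$ on $\mathcal C$, (5) and Lemma 4.1 give Assumption B3 with $\kappa=cQ^{-2}(\log Q)^{-1/2}$.

Let $x_{[v]}$ consist of $y_v$ and, if it exists, $z_v$. When $|v|=K$, include also the $z$-variables of the prolongation of $v$. Take $\delta=1/(20Q)$. On the set in Lemma 4.2, the terms $\Psi(z_{v_j})$ with $j\ge k$ vanish, and deleting the terms with $j>k$ from $g_i$ does not change $(g_i)_+$. So the lemma applies.

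Every point of $\mathcal C$ with $y_{v_K}<\delta$ has $g_0\ge\frac12$. A method with fewer than $Q^3$ evaluations thus succeeds with probability at most $1/4$. Choosing the largest $Q$ with $\kappa>\gamma$ proves (b). □

### 4.3 $\mathcal C$-feasible methods

The last example hides bits in small offsets of the constraints, and the cheap set allows only a few offsets to be read at once. To avoid spurious stationary points, the progress made so far must be certified by the few constraints currently violated. We use the classical pebbling of a binary tree [10] for this purpose. Related uses of tree labelings and pebbling appear in proofs of sequential work [5] and in hardness results for continuous local search [7].

Take a complete binary tree of large height $\ell$, with leaves at height zero, and put $m=\ell+1$. Add a *top node* of height $m$ whose only child is the root. A *puzzle* assigns an independent uniform string $S_I\in\{0,1\}^m$ to each node $I$. If $I$ has height $j$, its *address* $a_I$ consists of the first $j$ bits of the sum modulo two of its children's strings. In particular, the address of the top node is the string of the root. A *test* $(I,a)$ succeeds and returns $S_I$ if $a=a_I$. Otherwise, it only reports failure.

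**Lemma 4.3** *An adaptive strategy with $T$ tests makes a successful test at the top node with probability at most $4T/2^\ell$.*

*Proof:* Declare a node *open*, and reveal its string, as soon as one of the following happens: (i) a test succeeds there; (ii) at least half of its possible addresses have been tested; (iii) it is not a leaf and all its children are open; (iv) its parent is open.

Every closed node other than a leaf has a closed child, and different nodes have disjoint sets of children. Given the open strings, the addresses of closed nodes are therefore independent and uniform, apart from the exclusions made by failed tests. Hence a test at a closed node of height $j$ succeeds with conditional probability at most $2^{1-j}$.

Give a node of height $j$ the mass $2^j$. Nodes opened by (i) have expected total mass at most $2T$. Nodes opened by (ii) have total mass at most $2T$. After a success at the top node, all $2^\ell$ leaves are open, and each belongs to the subtree of a node opened by (i) or (ii). The total mass of those nodes is then at least $2^\ell$. Markov's inequality completes the proof. □

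Each node of the binary tree has $m$ *slots*, one for each bit of its string. A slot at height $j$ has *weight* $2^{j+5}$. Number the slots $1,\dots,\bar t$, visiting the nodes in postorder, and let $F(t)$ be the total weight of the first $t$ slots. Put
$$D=2F(\bar t)=m^22^{\ell+6},\qquad A=18m^2 .$$
Let $Y_t$ consist of the first $t$ slots, omitting those of nodes whose parent has all its slots among the first $t$. At each height, $Y_t$ meets at most two nodes, and it meets at most one at height $\ell$. Hence $|Y_t|<2m^2$. Also, $t\in Y_t$ for $t\ge1$, and $Y_{t+1}\subseteq Y_t\cup\{t+1\}$.

A *key* consists of a slot, a possible address of its node, and a bit. It is *valid* for a puzzle if both the address and the bit are correct. There are $q=D/32$ keys. We denote by $\alpha_i$ the weight of the slot of key $i$.

A *state* $X$ is a set of at most $2m^2$ keys with distinct slots. Let $t(X)$ be the largest $t$ such that $X$ occupies all the slots of $Y_t$. The state is *tidy* if it occupies no other slots. It is *final* if it is tidy and $t(X)=\bar t$. The bits of a final state spell a candidate $S(X)$ for the root string.

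A tidy nonfinal state *offers* two keys for slot $t(X)+1$, one for each value of the bit. Their address is computed from the strings that $X$ spells for the children of that node. A *move* deletes any key or inserts an offered key. Define
$$G(X)=2F(t(X))-\sum_{i\in X}\alpha_i,\qquad V(X)=-G(X)+A\sum_{i\in X\text{ invalid}}\alpha_i .$$
Note that $|G|\le D$ and that $G$ does not depend on the puzzle.

**Lemma 4.4** *Whichever keys are declared valid, a move involving key $i$ changes $V$ by at least $\alpha_i$ in absolute value, and deleting an invalid key decreases $V$. If validity is given by a puzzle, every nonfinal state has a move that decreases $V$.*

*Proof:* Let $t=t(X)$. Inserting an offered key, or deleting a key whose slot is outside $Y_t$, increases $G$ by $\alpha_i$.

Suppose that the deleted key has slot $s\in Y_t$, and let $t'$ be the new value of $t(\cdot)$. Since $s\in Y_{t''}$ for $s\le t''\le t$, we have $t'<s$. Let $I$ be the parent of the node of $s$, or the root if $s$ belongs to the root. Let $t_0$ be the number of slots that precede the subtree of $I$. Slot $t$ lies in that subtree, and the parents of the nodes represented in $Y_{t_0}$ come after it. Hence $Y_{t_0}\subseteq Y_t\setminus\{s\}$ and $t'\ge t_0$. The subtree has weight at most $2m^2\alpha_i$, so
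$$\alpha_i\le F(t)-F(t')\le2m^2\alpha_i .$$

Thus, every move has $\alpha_i\le|\Delta G|\le4m^2\alpha_i$. Since $A=18m^2$, the first two claims follow.

For the last claim, we may assume that all keys of $X$ are valid. If $X$ is not tidy, delete a key whose slot is outside $Y_t$. If it is tidy, the computed address is correct, so one of the offered keys is valid and can be inserted. □

**Example 3** (proof of Theorem 4.1(c)). Set
$$r=D^{-1/(\nu-1)},\qquad\rho=r^\nu=r/D,\qquad\mu=\rho^2/q,\qquad K=\lfloor1/(40\mu D)\rfloor .$$
Draw independent puzzles numbered $0,\dots,K-1$. Words now have letters in $\{0,1\}^m$. The true word $v_k$ lists the root strings of the first $k$ puzzles. At $v_k$, with $k<K$, validity is given by puzzle $k$. At every other word, all keys are invalid.

*The graph.* There is a main vertex $(v,X)$ for each state $X$ and each word with $|v|<K$. There is also a main vertex $(v,\emptyset)$, at which no key is offered, for each word with $|v|=K$. The initial point is $(v_0,\emptyset)$. A main vertex has the following coordinates:

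- $u_i=A\alpha_i$ for $i\in X$, $u_i=0$ for offered keys, and $u_i=-2$ for the other keys;
- $z_{v'}=10D$ for nonempty prefixes $v'$ of $v$, and $z_{v'}=0$ for the other words;
- $w=De_v$, where $e_v$ is the coordinate vector of $v$;
- $P=4D|v|-G(X)$.

We add the following paths, each with its own new vertices:

- M1–M2, from $(v,X)$ to $(v,X')$, for each move $X\to X'$;
- R1–R2, from $(v',\emptyset)$ to $(v,\emptyset)$, whenever $v'$ extends $v$ by one letter;
- F1–F3, from $(v,X)$ to $(v',\emptyset)$, whenever $X$ is final and $v'=vS(X)$;
- a pendant edge T at $(v,\emptyset)$, whenever $|v|=K$.

The graph has no triangles. Coordinates are affine on edges, with the changes given in Table 1. The constant $\Omega$ there is defined by $\mu\Omega=2+\mu DK(4-\bar\varphi(10))$, so $1\le\mu\Omega\le2$.

Define
$$\iota_i(w)=1-\sum_{k:\ i\text{ valid at }v_k}\psi\big(12\|w/D-e_{v_k}\|^2\big),$$
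$$W=P-D\sum_{k=1}^K\bar\varphi(z_{v_k}/D)+\frac12\sum_i\big[(u_i+\iota_i(w))_+^2-(u_i)_+^2\big].$$
The bumps have disjoint supports. Hence $0\le\iota_i\le1$, and $\iota_i(De_v)$ is one if $i$ is invalid at $v$ and zero otherwise.

| Edge | Change in $(u,z,w)$ | Change in $P$ | $W'$ |
|---|---|---|---|
| M1 | $u_i$ of the moved key passes between $0$ and $A\alpha_i$ | $G(X)-G(X')+16$ | $V(X')-V(X)+16$ |
| M2 | at most 5 keys pass between $-2$ and $0$ | $-16$ | $\le-6$ |
| R1 | $z_{v'}:10D\to D$ | $-D$ | $8D$ if $v'$ is true, otherwise $-D$ |
| R2 | $z_{v'}:D\to0$; $w\to De_v$; at most 2 keys pass from $-2$ to $0$ | $-3D$ | $\le-D$ |
| F1 | $z_{v'}:0\to D$ | $-D$ | $\le-D$ |
| F2 | $z_{v'}:D\to10D$; $u_i:9D\to0$ for $i\in X$ | $7D+G(X)$ | $\le-D$ |
| F3 | $w\to De_{v'}$; at most $m+2$ keys pass between $-2$ and $0$ | $-2D$ | $\le-D$ |
| T | $z_v:10D\to10D+2\Omega$ | $\Omega$ | $-\Omega$ if $v$ is true, otherwise $\Omega$ |

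Table 1: Edges of Example 3.

Let us verify the last column. The derivative of $W$ with respect to $u_i$ lies in $[0,1]$, and it equals $\iota_i$ when $u_i\ge0$. This gives M1 and M2. The rows R1, F1, and T follow from $\bar\varphi'=\varphi$. On R2 and F3, all $u_i$ are nonpositive and the key terms contribute at most $Cm\le D$, while the $z$-term contributes at most $D$ on R2. On F2, all contributions other than that of $P$ are nonpositive. Either $X$ has an invalid key or $v'$ is true, and in both cases one contribution is $-9D$.

Let $\lambda$ be the maximum of one and the length of an edge in the coordinates $(u,z,w)$. By Table 1, Lemma 4.4 and its proof, and $\alpha_i\ge32$, the function $W$ is monotone on every edge, with
$$|W'|\ge c\lambda/m^2,\qquad|P'|\le C\lambda. \tag{6}$$

An edge descends from every vertex except the tip of the true edge T. At intermediate vertices, it is M2, R2, F2, or F3. At final states, it is F1. At other states, Lemma 4.4 supplies an edge M1, unless $X=\emptyset$ and $v$ is false or equals $v_K$. In those two cases, R1 and T descend, respectively. At the tip of a false edge T, that edge descends in reverse.

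*The problem.* Embed the graph by $x=(\rho\xi,x_0,\rho u,\rho z,\rho w)$, where
$$x_0=2+\mu\big(P-\tfrac12\|u_+\|^2\big).$$
No $u_i$ changes sign inside an edge, so $u_+$ is linear in $\xi$ on $\mathcal C$. The embedding therefore has degree two.

Fix a smooth compactly supported function $\Theta$ with $\Theta(0)=0$, $\Theta'>0$ on $[0,5]$, and $\Theta(s)=\sqrt{2s}$ on $[1,5]$. The expensive constraints are
$$g_0=\Theta(f),\quad f=x_0-\mu D\sum_{k=1}^K\bar\varphi(z_{v_k}/D),\qquad g_i=\sqrt\mu\,(u_i+\iota_i(w))\ \text{ for each key }i .$$
With respect to $x$, we have $\|\nabla f\|\le1+\mu\sqrt K/\rho\le2$ and $\|\nabla g_i\|\le Cq^{-1/2}$. For $2\le j\le p+1$,
$$\|D^jf\|\le Cr^{\nu-j},\qquad\|D^jg_i\|\le Cq^{-1/2}r^{\nu-j}.$$
Hence Assumption B1 holds with $L_0=C$ and $L_i=Cq^{-1/2}$.

Off the edges T, we have $|P|\le6DK$ and $\|u_+\|\le CmD$, so $|f-2|\le\frac25+o(1)$ as $\ell\to\infty$. The keys contribute $o(1)$ to $\Phi$. Thus, $\Phi=2+\mu W\in[1,3]$ there. On the edges T, no key constraint is violated and $f=2+\mu W\in[0,5]$. By the choice of $\Omega$, $f$ vanishes at the true tip, which is therefore feasible.

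Consequently, $\sqrt{2\Phi}=\Theta(2+\mu W)$ on $\mathcal C$, and $\Phi\ge1$ off the true edge T. By (6) and $\mu\|u_+\|\le Cm\rho^2\le\rho$, we have $\|x'\|\le C\rho\lambda$. Lemma 4.1 now gives Assumption B3 with
$$\kappa=\frac{c\mu}{\rho m^2}=c\,m^{-2}D^{-\frac{2\nu-1}{\nu-1}}. \tag{7}$$

*The number of evaluations.* Say that a point of $\mathcal C$ *reaches* $k$ if $z_{v_k}>0$, and that every point reaches 0. At any point of $\mathcal C$, the words with $z_v>0$ are the nonempty prefixes of a single word. They include every nonempty word with $w_v>0$. Moreover, at most $2m^2+4$ keys have $u_i>-2$, and the germ of $(g_i)_+$ is zero for all the other keys.

Suppose that puzzles $0,\dots,k-1$ are given. One test at the top node of puzzle $k$ decides whether a point reaches $k+1$. If it does not, the evaluation at that point is determined by at most $2m^2+4$ further tests of puzzle $k$.

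Count the output as an evaluation, and let $N_k$ be the index of the first evaluation that reaches $k$. This index and the points evaluated up to it are determined by puzzles $0,\dots,k-1$. Put $T_0=\lfloor2^\ell/(32(2m^2+5))\rfloor$. By Lemma 4.3,
$$\Pr(N_k<\infty\text{ and }N_{k+1}<N_k+T_0)\le\tfrac18 .$$
If $N_K\le KT_0/2$, more than half of these $K$ events occur. By Markov's inequality, this has probability at most $1/4$. Every solution reaches $K$, and
$$KT_0\ge c\,m^{-4}\rho^{-2}D=c\,m^{-4}D^{\frac{3\nu-1}{\nu-1}} .$$

Finally, choose the largest $\ell$ for which $\kappa>\gamma$. By (7), $m\le C|\log\gamma|$ and $D^{(2\nu-1)/(\nu-1)}\ge c/(\gamma m^2)$. Since $(3\nu-1)/(2\nu-1)<2$, this proves (c). □

## 5 Final remarks

Slack variables make the examples easier. In all of them, $|g_i|\le CL_i$ near the convex hull of $\mathcal C$. With bounds $0\le s_i\le2CL_i$, the function $\frac12\|g(x)+s\|^2$ therefore satisfies Assumption A1 of [1] with a constant independent of $\gamma$. The slack part of its KKT residual bounds $\|g(x)+s-g(x)_+\|$, so its solutions give solutions of the original problem after a constant change in $\gamma$. For fixed $\varepsilon$, [1, Thm. 3.3] then gives $O(\gamma^{-\nu/(\nu-1)})$ evaluations of the complete system. The gaps in Corollary 4.1 are thus caused by the information carried by satisfied constraints.

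When this information is unavailable, the possibility of evaluating slightly outside the cheap set matters. With Lipschitz Hessians, probes within distance $\gamma^{1/4}$ of $\mathcal C$ lower the optimal exponent from $8/5$ to $3/2$. Further derivatives do not lower it again.

The examples have dimension exponential in a power of $1/\gamma$, and their cheap sets are nonconvex. They do not determine the complexity for convex cheap sets or in fixed dimension. The algorithms use the constants $L_i$ and the individual violated constraints, rather than the derivatives of $\Phi$ alone. We have not shown that the logarithmic factors or the dependence on $\varepsilon$ are optimal.
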